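# Discrete-time Integral Resonant Control with Designed Sampling Instants: A Sharp Threshold for Undamped Collocated Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much damping a discrete-time integral resonant controller (IRC) with fixed gain $\Gamma$ and feedthrough $D$ can provide when its sampling instants are designed. For a single-input single-output undamped collocated structure with $n$ modes and $\Gamma D\ne-1$, we find a sharp threshold that involves the plant only through the peak of its step response. Above it, and only there, periodic schedules assign the closed-loop monodromy matrix arbitrarily up to a scalar factor. The supremum of the decay rate over schedules with intervals at least $h$ is then exactly $-\ln|1+\Gamma D|/((2n+1)h)$. For $\Gamma D=-1$, such a schedule can bring every initial state to rest in finite time if and only if the step response equals $|D|$ at some time $t\ge h$. When $|D|$ exceeds the peak, we obtain the supremum over both $\Gamma$ and the schedule in closed form. The proofs establish existence and do not bound the periods of the schedules.

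## I. INTRODUCTION

A flexible structure typically has many resonant modes and very little natural damping. With a collocated force actuator and position sensor it is negative imaginary (NI), so robust stability can be certified from its DC gain [1]. Integral resonant control [2] exploits this with a first-order controller that acts on all modes at once.

A discrete-time NI theory adapted to zero-order hold sampling was developed in [3], and has also been applied to hybrid controllers [4]. Using this theory, Shi, Khodabakhshi, Biswas, Petersen and Moheimani [5] introduced a discrete-time IRC. In the scalar case, their stability condition is
$$\Gamma>0,\qquad -2/\Gamma<D<-G(0), \tag{1}$$
where $G(0)$ is the DC gain of the plant. The sampling period does not appear in (1), so the sampling instants are free to be used for performance. Also, (1) allows $\Gamma D<-1$, where the controller pole is negative and has no continuous-time counterpart. These two features lead to our question: *how much damping can this controller provide through the choice of its sampling instants alone?*

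Nonuniform sampling is mostly studied as a source of uncertainty, although it is known that destabilizing intervals can combine into a stabilizing sequence [6]. When the controller is redesigned for each schedule, evenly spaced sampling is optimal for $H_2$ and $H_\infty$ performance [7], [8]. Pole assignment and finite-time settling by output feedback have been obtained with time-varying gains [9] and with such gains combined with artificial delays [10]. Here the controller is first order and its coefficients never change.

In this article, we consider a single-input single-output undamped collocated structure with $n$ modes, whose step response has supremum $\bar\sigma$. Let $\alpha^*(h)$ be the best decay rate over schedules whose intervals are at least $h$. The threshold is
$$\Gamma\,(|D|-\bar\sigma)<2\sqrt{\max\{\Gamma|D|-1,\,0\}}. \tag{2}$$
For $\Gamma D\ne-1$, we show that (2) is necessary and sufficient for assigning the monodromy matrix up to a scalar factor. In that case $\alpha^*(h)$ is an explicit multiple of $1/h$, independent of the modal frequencies and gains. If (2) fails and $|D|>\bar\sigma$, the rate stays bounded as $h\to0$. For $\Gamma D=-1$ we compute $\alpha^*(h)$ and characterize finite-time settling. For $|D|>\bar\sigma$ we obtain
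$$\sup_\Gamma\alpha^*(h)=\frac{2}{(2n+1)h}\operatorname{arcosh}\frac{|D|}{|D|-\bar\sigma}. \tag{3}$$
The results above the threshold extend to structures with sufficiently small damping. The schedules depend on the plant model, but stability for NI plants satisfying (1) does not.

In suitable coordinates the IRC is a relaxed projection, and the critical value of $\Gamma|D|$ has the form of Young's optimal over-relaxation parameter [11]. Computing $\alpha^*$ is a lower spectral radius problem. Bochi and Morris [12] identified the limiting value of that radius under small perturbations of the matrices. We borrow from their work the idea of permuting singular directions and the role of invariant cones. Our matrices cannot be perturbed, so the main task is to show that timing alone produces every required permutation.

Section II describes the loop and collects preliminary results. Section III contains the main results. Section IV works out a single-mode example, and Section V concludes the article.

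*Notation:* $\|\cdot\|$ is the Euclidean norm or its induced norm. A vector $v$ is cyclic for $\Lambda$ if $v,\Lambda v,\Lambda^2v,\dots$ span the space. $SL(V)$ and $SO(V)$ are the special linear and special orthogonal groups of $V$. The bracket $[\cdot,\cdot]$ denotes the commutator of matrices or the Lie bracket of vector fields.

## II. PRELIMINARIES

### A. Discrete-time IRC with a sampling schedule

Consider a plant $\dot x=Ax+Bu$, $y=Cx$ with scalar $u,y$ and transfer function $G(s)$. A *schedule* is a sequence $0=t_0<t_1<\cdots$, fixed in advance, with intervals $h_k=t_k-t_{k-1}$. The controller of [5] is
$$u(t)=u_k=(1+\Gamma D)u_{k-1}+\Gamma y(t_k),\qquad t_k\le t<t_{k+1}. \tag{4}$$
We assume (1) throughout and write
$$d=-D,\qquad \eta=\Gamma d\in(0,2),\qquad a=1-\eta .$$

**Definition 1.** Let $\Phi(t)$ be the transition matrix of $(x,u)$ from just before $t_0$ to time $t$. The *decay rate* of a schedule is $-\limsup_{t\to\infty}t^{-1}\ln\|\Phi(t)\|$. Its supremum over schedules with all $h_k\ge h>0$ is $\alpha^*(h)$. A schedule is *deadbeat* if $\Phi(t)=0$ for some $t$.

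The Lyapunov function of [5] shows that every schedule is safe. We use the state-space form of the NI property [1].

**Lemma 1.** *Suppose $\det A\neq0$, and $A^TP+PA\le0$ and $B=-AP^{-1}C^T$ for some $P>0$. For any schedule with $\inf h_k>0$, the loop is Lyapunov stable. It is asymptotically stable if $A$ is Hurwitz.*

*Proof.* Let $z=x-P^{-1}C^Tu$. Since $G(0)=CP^{-1}C^T$, the function
$$W=\tfrac12x^TPx-uy+\tfrac12du^2=\tfrac12z^TPz+\tfrac12(d-G(0))u^2$$
is positive definite. Between updates $\dot z=Az$, so $W$ does not increase. An update $\delta_k=u_k-u_{k-1}$ changes $W$ by $-(1/\Gamma-d/2)\delta_k^2$. This proves stability and $\delta_k\to0$.

If $A$ is Hurwitz, then $z\to0$, because its jumps tend to zero and are uniformly separated in time. Finally, $\delta_k/\Gamma=Cz(t_k^-)-(d-G(0))u_{k-1}$ gives $u_k\to0$. ∎

We describe one interval of length $t$ by a matrix $F(t)$ acting on a space $V$.

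- If $\eta\ne1$, then $V$ is the space of pairs $(x,u)$, and $F(t)$ is an update followed by a hold. We have $\det F(t)=a\,e^{t\operatorname{tr}A}$.
- If $\eta=1$, an update sets $u=y/d$. Then $V$ is this hyperplane, parametrized by $x$, and $F(t)$ is a hold followed by an update.

In both cases $F$ is analytic in $t\in\mathbb R$ and in $(A,B,C)$, and $F(0)$ is invertible. The periodic schedule that repeats $h_1,\dots,h_k$ has *monodromy matrix* $F(h_k)\cdots F(h_1)$.

### B. Undamped collocated structures

Unless stated otherwise, the plant is a minimal realization of
$$G(s)=\sum_{i=1}^n\frac{g_i\omega_i^2}{s^2+\omega_i^2},\qquad g_i>0,\quad 0<\omega_1<\dots<\omega_n. \tag{5}$$
Its step response is $\sigma(t)=\sum_i g_i(1-\cos\omega_it)$, and $\bar\sigma=\sup\sigma$ satisfies $G(0)<\bar\sigma\le2G(0)$.

Write $y=\sum q_i$ with $\ddot q_i+\omega_i^2q_i=g_i\omega_i^2u$. Define $\xi,b\in\mathbb R^{2n+1}$ by the blocks
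$$\xi_0=\sqrt{d-G(0)}\,u,\quad \xi_i=\frac1{\sqrt{g_i}}\begin{bmatrix}g_iu-q_i\\-\dot q_i/\omega_i\end{bmatrix},\qquad b=\frac1{\sqrt d}\Big(\sqrt{d-G(0)},\sqrt{g_1},0,\dots,\sqrt{g_n},0\Big)^T .$$
Then $\|b\|=1$ and $b^T\xi=(du-y)/\sqrt d$. During a hold $\dot\xi=\Omega\xi$, where $\Omega$ is block diagonal with blocks $0$ and $\omega_i\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. An update multiplies $\xi$ by $R=I-\eta bb^T$. Let
$$U(t)=e^{t\Omega},\qquad H=b^\perp,\qquad \Pi=I-bb^T,\qquad \Omega_H=\Pi\Omega|_H .$$
The *signal* of $\xi$ is the function $p_\xi(t)=b^TU(t)\xi$. In particular,
$$\rho(t):=p_b(t)=1-\sigma(t)/d,\qquad r:=\inf\rho=1-\bar\sigma/d>-1 .$$
Condition (2) now reads $\eta r<2\sqrt{\max\{\eta-1,0\}}$.

For $\eta\ne1$ we have $F(t)=U(t)R$. For $\eta=1$ we have $V=H$ and $F(t)=\Pi U(t)|_H$. In the latter case, the cofactor formula for $U(t)^{-1}$ gives $\det F(t)=\rho(t)$.

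We use two elementary facts.

- *Recurrence.* For every $t\in\mathbb R$ there are $s_j\to\infty$ with $U(s_j)\to U(t)$.
- *Cyclicity.* If a unit vector $v$ is cyclic for a skew-symmetric $\Lambda$, then $\Lambda v$ is cyclic for the compression $\Lambda_0$ of $\Lambda$ to $v^\perp$. Indeed, $v$ and the vectors $\Lambda_0^j\Lambda v$ span a $\Lambda$-invariant subspace. Since $b$ is cyclic for $\Omega$, it follows that $\Omega b$ is cyclic for $\Omega_H$.

### C. Two results on matrix products

**Lemma 2** (San Martin and Tonelli [13]; see also [14, Sec. 2]). *Let $m\ge2$. A subsemigroup of $SL(\mathbb R^m)$ that has nonempty interior and acts transitively on the lines through the origin equals $SL(\mathbb R^m)$.*

**Lemma 3.** *For every real $m\times m$ matrix $M$ there is $X\in SO(\mathbb R^m)$ with $(XM)^m=\pm(\det M)I$.*

*Proof.* Take a singular value decomposition $M=K_1\Sigma K_2$. Put $X=K_2^TJK_1^T$, where $J$ is a cyclic permutation matrix with one sign chosen so that $\det X=1$. Then $XM=K_2^T(J\Sigma)K_2$ and $(J\Sigma)^m=\pm(\det\Sigma)I$. ∎

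## III. DAMPING BY THE CHOICE OF SAMPLING INSTANTS

### A. Assignment of the monodromy matrix

We first show that holds and projections can, in the limit, move a state anywhere in $H$ without loss of energy.

**Lemma 4.** *Let $\mathcal K$ be the closure of the semigroup generated by $\Pi$ and $U(t)$, $t\in\mathbb R$. For any unit vectors $\xi,\zeta\in H$, there is $K\in\mathcal K$ with $K\xi=\zeta$.*

*Proof.* For unit vectors in $\mathbb R^{2n+1}$, write $\xi\sim\zeta$ if each is mapped to the other by an element of $\mathcal K$. This is an equivalence relation, and it is closed because $\mathcal K$ is compact. Clearly $\xi\sim U(t)\xi$. Since $(\Pi U(s/k)\Pi)^k\to e^{s\Omega_H}\Pi$, we also have $\xi\sim e^{s\Omega_H}\xi$ for $\xi\in H$ and $s\in\mathbb R$.

Call $\xi$ *good* if $p_\xi$ has simple zeros $\tau_1,\tau_2$ with $0<|\rho(\tau_1-\tau_2)|<1$.

*Step 1: the class of a good vector is a neighborhood of it in the unit sphere.* Let $\beta(t)=U(-t)b$, so that $p_\xi(t)=\beta(t)^T\xi$. Near a good vector, $\tau_1$ and $\tau_2$ are analytic functions of $\xi$. For $i=1,2$, define
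$$b_i=\beta(\tau_i),\quad \nu_i=\beta'(\tau_i)^T\xi\neq0,\quad v_i=\frac{\beta'(\tau_i)}{\nu_i},\quad k_i=\frac{\beta''(\tau_i)-(\beta''(\tau_i)^T\xi)v_i}{\nu_i^2}.$$
Then $b_i^T\xi=0$, $b_i^Tv_i=0$, $v_i^T\xi=1$, and $\rho_{12}:=b_1^Tb_2=\rho(\tau_1-\tau_2)$. Differentiating in a direction $w$ gives
$$\nabla_w\tau_i=-\frac{b_i^Tw}{\nu_i},\qquad \nabla_wb_i=-(b_i^Tw)v_i,\qquad \nabla_wv_i=-(b_i^Tw)k_i-(v_i^Tw)v_i. \tag{6}$$

The vector fields $b_1,b_2$ are tangent to the sphere. By (6), we can parametrize an integral curve of $b_i$ by $\tau=\tau_i$, which gives $d\xi/d\tau=-\nu_ib_i$. Then $\zeta=U(\tau)\xi$ lies in $H$ and satisfies
$$d\zeta/d\tau=\Omega\zeta-(b^T\Omega\zeta)b=\Omega_H\zeta .$$
Hence each integral curve stays in one class.

Let $\mathcal L$ consist of the combinations, with smooth coefficients, of $b_1,b_2$ and their iterated brackets. It is closed under brackets. With $v=v_1-v_2$, (6) gives
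$$\begin{aligned}[b_1,b_2]&=\rho_{12}v,\\ [b_1,v]&=\rho_{12}k_2-k_1-(v_2^Tb_1)v,\\ [b_2,v]&=k_2-\rho_{12}k_1-(v_1^Tb_2)v .\end{aligned}$$
Since $0<|\rho_{12}|<1$, both $v$ and $k_1$ belong to $\mathcal L$. Now let $z_j=\beta^{(j)}(\tau_1)-(\beta^{(j)}(\tau_1)^T\xi)v_1$. Then $z_0=b_1$, and (6) gives
$$[b_1,z_j]=-z_{j+1}/\nu_1+(\beta^{(j)}(\tau_1)^T\xi)k_1 .$$
By induction, every $z_j$ belongs to $\mathcal L$. The vectors $\beta^{(j)}(\tau_1)$ span $\mathbb R^{2n+1}$ by cyclicity, so the $z_j$ span $\xi^\perp$. The Chow–Rashevskii theorem [15, Ch. 5] states that, under this spanning condition, concatenated forward and backward integral curves reach a neighborhood of $\xi$. This proves Step 1.

*Step 2: if a unit vector $\xi\in H$ is cyclic for $\Omega_H$, then $e^{s\Omega_H}\xi$ is good for some $s$.* The function $f(s,t)=b^TU(t)e^{s\Omega_H}\xi$ satisfies $f(s,0)=0$ and
$$f_s(s,t)=f_t(s,t)-\rho(t)f_t(s,0). \tag{7}$$
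By cyclicity of $\xi$, the analytic function $f_t(s,0)=-(\Omega b)^Te^{s\Omega_H}\xi$ is not identically zero. The same holds for $s\mapsto f(s,t)$ at each of the countably many $t$ with $\rho(t)=0$, because then $\beta(t)\in H$. Thus, for $s$ outside a countable set, $f_t(s,0)\ne0$ and $\rho$ is nonzero at every zero of $f(s,\cdot)$.

For such $s$, (7) shows that $f_s\ne0$ at any multiple zero of $f(s,\cdot)$. Near that point the zero set of $f$ is a graph $s=s(t)$, and $s$ is a critical value of it. By Sard's theorem, we can therefore choose $s$ so that, in addition, all zeros of $f(s,\cdot)$ are simple.

The function $f(s,\cdot)$ changes sign at $0$, so by recurrence it has a first positive zero $\tau$. Its slopes at $0$ and $\tau$ have opposite signs. Hence $U(\tau)\ne I$, which means $\rho(\tau)\ne1$. Since also $\rho(\tau)\neq0$ and $\rho>-1$, Step 2 follows.

*Step 3: conclusion.* By Steps 1 and 2, each cyclic unit vector in $H$ is equivalent to all nearby unit vectors in $H$. The operator $\Omega_H$ is skew-symmetric, has a cyclic vector, and acts in even dimension. Thus $H$ splits into $n$ invariant planes with distinct nonzero frequencies. The cyclic unit vectors are those with a nonzero component in every plane, and they form a connected dense subset of the unit sphere of $H$. They lie in one class, and that class is closed. ∎

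Fix $h>0$, and let $\mathcal I=\{t>h:\det F(t)\ne0\}$, which is open and dense in $(h,\infty)$. A *word* is a product $F(h_k)\cdots F(h_1)$ with all $h_j\in\mathcal I$, and its *duration* is $\sum h_j$. The word is *regular* if
$$(\lambda,h_1,\dots,h_k)\mapsto\lambda F(h_k)\cdots F(h_1) \tag{8}$$
is a submersion, at $\lambda=1$, into the space of all operators on $V$. The next lemma adapts a standard accessibility argument [16].

**Lemma 5.** *A regular word exists.*

*Proof.* Let $Z=F^{-1}F'$. Let $L$ be the span of $I$ and all $Y^{-1}Z(t)Y$, where $t\in\mathcal I$ and $Y$ is a word or the identity. Then $F(t)^{-1}LF(t)=L$ and $Z(t)\in L$ for $t\in\mathcal I$. By analyticity, both hold wherever $F(t)$ is invertible. Differentiating the first relation gives $[Z(t),L]\subset L$. Conjugating by words shows that $L$ is a Lie algebra.

We claim that $L$ contains a skew-symmetric $\Lambda$ with a cyclic unit vector $v$, and is invariant under $[vv^T,\cdot]$.

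- If $\eta\ne1$, then $F(0)=R$ and $Z=R^{-1}\Omega R$. So $\Omega\in L$, and $L$ is invariant under conjugation by $R$. This conjugation acts on the three eigenspaces of $[bb^T,\cdot]$ by the distinct scalars $1,a,1/a$. We can take $\Lambda=\Omega$ and $v=b$.
- If $\eta=1$, then $Z(t)=\Omega_H-t(\Omega b)(\Omega b)^T+O(t^2)$. We can take $\Lambda=\Omega_H$ and $v=\Omega b/\|\Omega b\|$.

Write $\Lambda=\Lambda_0+wv^T-vw^T$, where $w=\Lambda v$ and $\Lambda_0$ is the compression to $v^\perp$. The three terms lie in different eigenspaces of $[vv^T,\cdot]$, so each belongs to $L$. Repeated commutators with $\Lambda_0$ give $(\Lambda_0^jw)v^T$ and $v(\Lambda_0^jw)^T$. By cyclicity, $L$ contains $zv^T$ and $vz^T$ for all $z\perp v$. These generate all traceless operators, so $L$ contains every operator on $V$.

For a word $X$, let $L_X$ be the span of $I$ and the matrices $X^{-1}\partial X/\partial h_j$. Suppose $L_X\ne L$. Since $X^{-1}LX=L$, some $X^{-1}Y^{-1}Z(t)YXatop{}$ lies outside $L_X$, and the word $F(t)YX$ has a strictly larger span. Hence a word of maximal span is regular. ∎

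**Lemma 6.** *Suppose that $\eta=1$ or that (2) holds. For the plant (5), and for every $(A,B,C)$ in a neighborhood of it, each operator on $V$ with positive determinant is a real multiple of a word. For each of these plants, the operators in $SO(V)$ are obtained from words of bounded duration.*

*Proof.* For the plant (5), let $\mathcal S$ be the semigroup of nonzero real multiples of words. By recurrence, its closure $\overline{\mathcal S}$ contains $F(t)$ for all $t\in\mathbb R$.

*Step 1: $\mathcal S\xi$ is dense in $V$ for every nonzero $\xi\in V$.* If $\eta=1$, then $\overline{\mathcal S}$ contains $\Pi K|_H$ for all $K\in\mathcal K$, and Lemma 4 applies.

Let $\eta\ne1$, and let $\mathcal C$ be the closed semigroup generated by $R$, the $U(t)$ and the real scalars. Since $\mathcal CR\subset\overline{\mathcal S}$, it suffices to prove $\mathcal C\xi=V$. We have $R^k\to\Pi$, so $\mathcal K\subset\mathcal C$. Also, $\Pi U(t)\xi\ne0$ for some $t$. By Lemma 4, $\mathcal C\xi$ contains $H$, and hence every vector whose signal has a zero.

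Put $R_t=U(-t)RU(t)\in\mathcal C$. It remains to show that, for any $\zeta$, some finite product of the matrices $R_t^{-1}$ maps $\zeta$ to a vector whose signal has a zero. Suppose that this fails for some $\zeta$.

If $r<0$, we use $a^kR^{-k}\zeta\to p_\zeta(0)b$. The signal of the limit is a nonzero multiple of $\rho$, which changes sign. This is a contradiction.

If $r\ge0$, then (2) forces $\eta>1$. Let $\kappa=\eta/(\eta-1)$. By (2), there is $t$ such that $\rho_0=\rho(t)$ satisfies $\kappa^2\rho_0^2<4(\kappa-1)$. The map $-R_s^{-1}$ changes a signal $p$ into $\kappa p(s)\rho(\cdot-s)-p$. Apply it alternately with $s=0$ and $s=t$. Let $\theta_j$ be the value of the signal at the other point divided by its value at the point about to be used. No signal vanishes, so $\theta_j>0$, and
$$\theta_{j+1}=\frac{\kappa-1}{\kappa\rho_0-\theta_j},\qquad \theta_{j+1}-\theta_j=\frac{\theta_j^2-\kappa\rho_0\theta_j+\kappa-1}{\kappa\rho_0-\theta_j}.$$
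The quadratic in the numerator has a positive minimum. Thus $\theta_j<\kappa\rho_0$ for all $j$, while the increments are bounded below by a positive constant. This is again a contradiction.

*Step 2: $\mathcal S\supset SL(V)$.* By Lemma 5, $\mathcal S$ has nonempty interior. For nonzero $\xi,\zeta$, the dense set $\mathcal S\xi$ meets the open set $(\operatorname{int}\mathcal S)^{-1}\zeta$. Hence $\mathcal S$ is transitive on $V\setminus\{0\}$.

Let $\mathcal S^+$ consist of the elements of $\mathcal S$ with positive determinant. It also has nonempty interior. If $X\in\mathcal S^+$ maps $\xi$ to $\zeta$, choose $Y\in\mathcal S$ mapping $\zeta$ to $\xi$. Then $YXY\in\mathcal S^+$ maps $\zeta$ to $\xi$. The orbits of $\mathcal S^+$ therefore partition $V\setminus\{0\}$. Each has an interior point and so is open. By connectedness there is only one orbit. Lemma 2, applied to $\mathcal S^+\cap SL(V)$, proves Step 2.

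*Step 3: nearby plants and durations.* If $X$ is a regular word, then $X^2$ is regular and has positive determinant. Follow it by a word proportional to $X^{-2}$. For the resulting word, (8) is a submersion at a point where its value is $I$.

By the implicit function theorem, for all nearby plants the image of a small bounded set of parameters contains an open neighborhood $O$ of $I$. The increasing open sets $O^j$ cover the connected group of operators with positive determinant. One of them contains the compact set $SO(V)$. ∎

### B. The best decay rate

**Theorem 1.** *Consider the plant (5). Suppose (1) and (2) hold and $\Gamma D\ne-1$. For every $h>0$, every invertible matrix of order $2n+1$ is a real multiple of the monodromy matrix of a periodic schedule with intervals at least $h$. Moreover,*
$$\alpha^*(h)=\frac{1}{2n+1}\left(\frac1h\ln\frac1{|1+\Gamma D|}-\operatorname{tr}A\right), \tag{9}$$
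*where $\operatorname{tr}A=0$ for (5). For each $h_0>0$, both conclusions hold for all $h\le h_0$ and all $(A,B,C)$ in a neighborhood of the plant. This includes sufficiently small modal damping.*

*Proof.* Apply Lemma 6 with $h_0$ in place of $h$. Since $m=2n+1$ is odd, every invertible matrix is a real multiple of one with positive determinant. This proves the first assertion.

Any admissible schedule has $k\le t_k/h$. Therefore
$$\|\Phi(t_k^-)\|^m\ge|\det\Phi(t_k^-)|=|a|^ke^{t_k\operatorname{tr}A}\ge|a|^{t_k/h}e^{t_k\operatorname{tr}A},$$
which gives the upper bound in (9).

For the lower bound, apply Lemma 3 to $M=F(h)^j$. By Lemma 6, the resulting $X$ is a multiple of a word $Y$ whose duration is at most a constant $T_0$ independent of $j$. Consider the periodic schedule with monodromy matrix $YM$. It has period $T\le jh+T_0$ and $k\ge j$ samples per period. All eigenvalues of $YM$ have modulus $|\det YM|^{1/m}$, so its decay rate is
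$$\frac1m\left(\frac kT\ln\frac1{|a|}-\operatorname{tr}A\right).$$
Since $k/T\ge j/(jh+T_0)\to1/h$, (9) follows. ∎

**Remark 1.** Uniform sampling cannot produce the growth in (9). The matrix $R$ is symmetric with eigenvalues $1$ and $a$, and $\|U(h)R-R\|\le\omega_nh$. By the Bauer–Fike theorem and continuity of eigenvalues, $U(h)R$ has an eigenvalue within $3\omega_nh$ of $1$. Its decay rate thus stays bounded as $h\to0$, uniformly in $\Gamma$. Fast uniform sampling spends almost all of the contraction on one direction, whereas the word $Y$ shares it equally among all $2n+1$.

We next consider $\Gamma D=-1$, where (4) becomes the static feedback $u_k=y(t_k)/|D|$. This is the only case in which finite-time settling is possible, because otherwise $\Phi(t)$ is invertible.

**Theorem 2.** *Consider the plant (5), and suppose (1) holds with $\Gamma D=-1$. For every $h>0$,*
$$\alpha^*(h)=\frac1{2n}\sup_{t\ge h}\frac{-\ln|1-\sigma(t)/|D||}{t}\in(0,\infty]. \tag{10}$$
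*A deadbeat schedule with intervals at least $h$ exists if and only if $\sigma(t)=|D|$ for some $t\ge h$, and it can then be chosen periodic. If $\bar\sigma>|D|$, such a schedule exists for every $h$. For each $h$, it then also exists for all plants in a neighborhood of (5).*

*Proof.* We have $\Phi(t_k)=F(h_k)\cdots F(h_1)\Pi$ and $\det F(t)=\rho(t)$. Thus $\|\Phi(t_k)\|^{2n}\ge\prod_j|\rho(h_j)|$. This gives the upper bound in (10) and the necessity of a zero of $\rho$.

Fix $t\ge h$, put $M=F(t)^j$, and choose $Y$ by Lemmas 3 and 6 as before. If $\rho(t)=0$, then $(YM)^{2n}=0$, so the periodic schedule is deadbeat. Otherwise, since $|\det Y|\le1$, its decay rate is at least $-j\ln|\rho(t)|/(2n(jt+T_0))$. Letting $j\to\infty$ proves (10).

If $\bar\sigma>d$, then recurrence shows that $\det F$ changes sign on $(h,\infty)$. This persists for nearby plants, to which Lemmas 3 and 6 also apply. ∎

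**Remark 2.** Since $\bar\sigma>G(0)$, the range $G(0)<|D|<\bar\sigma$ is never empty. Every structure (5) can therefore be brought to rest in finite time by an IRC satisfying (1), even if sampling must be arbitrarily slow.

The next theorem shows that the threshold (2) is sharp. If (2) fails, then $r\ge0$, and we define
$$c=r\quad(\eta\le1),\qquad c=\tfrac12\Big(\eta r+\sqrt{\eta^2r^2-4(\eta-1)}\Big)\quad(\eta>1).$$

**Theorem 3.** *Consider the plant (5). Suppose (1) holds and (2) fails. If $\Gamma D\ne-1$, some invertible matrix is not a multiple of any monodromy matrix. If $|D|>\bar\sigma$, then for every $h>0$,*
$$\alpha^*(h)\le\frac{\gamma}{2n},\qquad \gamma=\min\left\{\frac1h\ln\frac1c,\ \omega_n\frac{1-c}{2\sqrt c}\right\}. \tag{11}$$

*Proof.* We have $0\le c\le r$. For $\eta>1$, this holds because $c$ is the larger root of $z^2-\eta rz+\eta-1$, whose vertex lies below $r$ and whose value at $r$ is positive. In that case $c>0$.

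Let $\mathcal Q$ be the set of vectors whose signals satisfy $\sup p>0$ and $\inf p\ge c\sup p$. This convex cone contains $b$ and is invariant under every $U(t)$. For $\eta\neq1$, we show that it is also invariant under $\operatorname{sgn}(a)R^{-1}$. Write $p_-=\inf p$ and $p_+=\sup p$.

If $\eta<1$, then $R^{-1}\xi=\xi+(\eta/a)p_\xi(0)b$, and invariance follows from convexity. If $\eta>1$, the new signal is $\tilde p=\kappa p(0)\rho-p$, with $\kappa=\eta/(\eta-1)$. Then $\tilde p(0)>0$, and
$$\inf\tilde p-c\sup\tilde p\ge\kappa(r-c)p(0)+cp_--p_+\ge\big(\kappa(r-c)+c-1/c\big)p_-=0 .$$
The last equality is the equation defining $c$.

The inverse of every monodromy matrix thus maps $b$ into $\mathcal Q\cup-\mathcal Q$. It cannot map $b$ to a multiple of $\Omega b$, whose signal $\rho'$ changes sign. This proves the first assertion.

Now let $r>0$, so that $c>0$. The Bernstein–Szegő inequality [17, Sec. 11.4] states that a real trigonometric sum $f$ with frequencies at most $\omega_n$ satisfies $f'^2+\omega_n^2f^2\le\omega_n^2\sup f^2$. Applied to $p-(p_++p_-)/2$, it gives $p'^2\le\omega_n^2(p_+-p)(p-p_-)$. Consequently, for signals of vectors in $\mathcal Q$,
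$$\frac{|p'|}{p}\le\omega_n\frac{p_+-p_-}{2\sqrt{p_+p_-}}\le\omega_n\frac{1-c}{2\sqrt c}.$$
Together with $p_-\ge cp_+$, this yields
$$p(\pm t)\ge e^{-\gamma t}p(0),\qquad t\ge h. \tag{12}$$

For $\eta=1$, apply (12) to $\rho$ and use (10). For $\eta\ne1$, set $\zeta_k=b$ and $\zeta_{j-1}=\operatorname{sgn}(a)R^{-1}U(-h_j)\zeta_j$. These vectors lie in $\mathcal Q$, and (12) gives
$$b^T\zeta_{j-1}=|a|^{-1}p_{\zeta_j}(-h_j)\ge|a|^{-1}e^{-\gamma h_j}\,b^T\zeta_j .$$
Hence $\|\Phi(t_k^-)^{-1}\|\ge|a|^{-k}e^{-\gamma t_k}$. Since $|\det\Phi(t_k^-)|=|a|^k$, the product of the $2n$ largest singular values of $\Phi(t_k^-)$ is at least $e^{-\gamma t_k}$. This proves (11). ∎

**Corollary 1.** *Consider the plant (5) with $|D|>\bar\sigma$. For every $h>0$, (3) holds, with the supremum taken over $0<\Gamma<2/|D|$. The supremum is not attained. It is approached as $\Gamma|D|$ decreases to*
$$\eta^*=\frac{2}{1+\sqrt{1-r^2}},$$
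*and $\alpha^*(h)$ is discontinuous in $\Gamma$ at that point.*

*Proof.* For $0<r<1$ and $0<\eta<2$, (2) is equivalent to $\eta>\eta^*$. Put $c^*=\sqrt{\eta^*-1}=e^{-\operatorname{arcosh}(1/r)}$. On $(\eta^*,2)$, the rate (9) is strictly decreasing in $\eta$, and its limit at $\eta^*$ is the right-hand side of (3).

For $\eta\le1$ we have $c=r\ge c^*$. For $1<\eta\le\eta^*$, the value of $z^2-1+\eta(1-rz)$ at $z=c^*$ increases with $\eta$ and vanishes at $\eta^*$. So again $c\ge c^*$. Theorem 3 now gives $\alpha^*(h)\le\operatorname{arcosh}(1/r)/(2nh)$ for all $\eta\le\eta^*$. This is smaller than (3) by the factor $(2n+1)/(4n)<1$. ∎

**Remark 3.** The value $\eta^*$ exceeds one. Thus, for $|D|>\bar\sigma$, decay rates that are unbounded as $h\to0$ require a negative controller pole. They are excluded for fast discretizations of a continuous-time IRC, where $\eta$ is small.

## IV. SINGLE-MODE STRUCTURE

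Let $G(s)=g\omega^2/(s^2+\omega^2)$, so that $\bar\sigma=2g$.

### A. Finite-time settling

By Theorem 2, the largest value of $|D|$ that permits finite-time settling is $2g$. Take $D=-2g$ and $\Gamma=1/(2g)$. In the coordinates $(y,\dot y/\omega)$,
$$F(\theta/\omega)=\begin{bmatrix}\tfrac12(1+\cos\theta)&\sin\theta\\-\tfrac12\sin\theta&\cos\theta\end{bmatrix}.$$
Then $F(\pi/\omega)=\operatorname{diag}(0,-1)$, and
$$F(\pi/\omega)\,F(\pi/(2\omega))\,F(\pi/\omega)=0 .$$
Waiting half a period, a quarter period and half a period brings every initial state to rest. The mechanism resembles Posicast control [18], here acting in feedback. No uniform schedule is deadbeat for this controller.

### B. Crossing the threshold

Take $D=-3g$. Then $r=1/3$ and $\eta^*=18-12\sqrt2\approx1.029$. For $\eta\le1$, Theorem 3 limits every schedule to the rate $\omega/(2\sqrt3)\approx0.289\,\omega$, however fast it samples. For $\eta=9/8$, Theorem 1 gives $\alpha^*(h)=(\ln2)/h$ for every $h$.

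When $\cos\omega h=-4/5$, uniform sampling attains this value. The characteristic polynomial is then
$$\left(z+\tfrac12\right)\left(z^2+\tfrac{11}{20}z+\tfrac14\right),$$
and all of its roots have modulus $1/2$. For the smallest such $h$, about $2.5$ samples per period, the rate is approximately $0.277\,\omega$.

For comparison, a continuous-time IRC with the same $D$ has characteristic polynomial $(s^2+\omega^2)(s+k)-k\omega^2/3$, with $k=\Gamma|D|$. Factoring it as $(s+\lambda)(s^2+2\mu s+w)$ gives $\mu=\lambda\omega^2/(6\lambda^2+4\omega^2)$. Its decay rate is therefore at most $\omega/(4\sqrt6)\approx0.102\,\omega$ for every gain.

## V. CONCLUSION

For single-input single-output undamped collocated structures, the peak of the step response decides what sampling instants can add to a discrete-time IRC. We obtained the exact best decay rate above the threshold (2) and for $\Gamma D=-1$. We also characterized finite-time settling and, for $|D|>\bar\sigma$, optimized the rate over the gain.

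Below the threshold with $\Gamma D\ne-1$, we have only the upper bound (11), and it requires $|D|>\bar\sigma$. The near-optimal schedules rely on precise cancellations, so their rates may be sensitive to modeling errors, although stability is retained by Lemma 1. Bounding their periods, quantifying the admissible natural damping, and treating several actuators remain open.

## REFERENCES

[1] A. Lanzon and I. R. Petersen, "Stability robustness of a feedback interconnection of systems with negative imaginary frequency response," *IEEE Trans. Autom. Control*, vol. 53, no. 4, 2008.

[2] S. S. Aphale, A. J. Fleming, and S. O. R. Moheimani, "Integral resonant control of collocated smart structures," *Smart Mater. Struct.*, vol. 16, no. 2, 2007.

[3] K. Shi, I. R. Petersen, and I. G. Vladimirov, "Discrete-time negative imaginary systems from ZOH sampling," arXiv:2312.05419.

[4] K. Shi, D. Dadkhah, I. R. Petersen, and S. O. R. Moheimani, "Digital control of negative imaginary systems using discrete-time multi-HIGS: Application to a dual-stage MEMS force sensor," arXiv:2604.10176.

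[5] K. Shi, E. Khodabakhshi, P. Biswas, I. R. Petersen, and S. O. R. Moheimani, "Discrete-time integral resonant control of negative imaginary systems: Application to a high-speed nanopositioner," arXiv:2406.16263.

[6] L. Hetel *et al.*, "Recent developments on the stability of systems with aperiodic sampling: An overview," *Automatica*, vol. 76, 2017.

[7] L. Mirkin, "Intermittent redesign of analog controllers via the Youla parameter," arXiv:1510.00184.

[8] D. J. Antunes and J. P. Hespanha, "Optimal sampling schedules for $h_2$ and $h_\infty$ state-feedback control," arXiv:2310.17031.

[9] D. Aeyels and J. L. Willems, "Pole assignment for linear time-invariant systems by periodic memoryless output feedback," *Automatica*, vol. 28, no. 6, 1992.

[10] K.-K. Zhang and E. Fridman, "Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems," arXiv:2610.38417.

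[11] D. Young, "Iterative methods for solving partial difference equations of elliptic type," *Trans. Amer. Math. Soc.*, vol. 76, 1954.

[12] J. Bochi and I. D. Morris, "Continuity properties of the lower spectral radius," *Proc. London Math. Soc.*, vol. 110, 2015.

[13] L. A. B. San Martin and P. A. Tonelli, "Semigroup actions on homogeneous spaces," *Semigroup Forum*, vol. 50, 1995.

[14] A. L. dos Santos and L. A. B. San Martin, "Controllability of control systems on complex simple Lie groups and the topology of flag manifolds," arXiv:1104.5030.

[15] A. A. Agrachev and Y. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[16] B. Jakubczyk and E. D. Sontag, "Controllability of nonlinear discrete-time systems: A Lie-algebraic approach," *SIAM J. Control Optim.*, vol. 28, no. 1, 1990.

[17] R. P. Boas, *Entire Functions*. Academic Press, 1954.

[18] O. J. M. Smith, "Posicast control of damped oscillatory systems," *Proc. IRE*, vol. 45, no. 9, 1957.

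*Typographical note: in the last paragraph of the proof of Lemma 5, the matrix lying outside $L_X$ should read $X^{-1}Y^{-1}Z(t)YX$.*
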